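# Convex geometric quantile regions and the Cauchy threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regions enclosed by geometric quantile contours are balls when the distribution is spherical, but rescaling one coordinate can make them non-convex, even in the Gaussian case. We ask whether convexity can survive every change of units, and find a sharp threshold on the tail. For the elliptical Cauchy distribution, in any dimension and with any positive definite scatter matrix, we compute the inverse of the quantile function and prove that the regions of all levels are strictly convex. No lighter tail allows this: if a random vector with a density has convex regions in every system of units, then both tails of each coordinate are eventually bounded below by a multiple of $1/t$. Finally, for a regularly varying density with tail index $\alpha$ and a centrally symmetric limit (and, in dimension two, a converging gradient), the sufficiently extreme regions are convex in each system of units if and only if $\alpha\le 1$.

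**AMS Subject Classifications:** 62H05, 62G32, 52A20.

**Keywords:** Geometric quantile, spatial depth, convexity, Cauchy distribution, multivariate regular variation.

## 1 Introduction

Throughout the paper, $X=(X_1,\dots,X_d)$ is a random vector having a probability density on $\mathbb R^d$, with $d\ge2$. Chaudhuri (1996) attaches to each $v$ in the open unit ball $B^d$ the geometric quantile
$$q(v)=\arg\min_{q\in\mathbb R^d}\ \mathbb E(\|X-q\|-\|X\|)-\langle v,q\rangle .$$
The role of an interquantile interval is then played by the region
$$R_\lambda(X)=\{q(v):\|v\|\le\lambda\},\qquad 0<\lambda<1 .$$
These sets are the central regions of the spatial depth (Vardi and Zhang, 2000). They are compact, connected and nested, and they are equivariant under similarities. We refer to Konen (2025) for the regularity of their boundaries and to Hallin and Konen (2024) for a survey.

Their shape is less well understood. They are balls if $X$ is spherically symmetric, a case in which explicit computations are available (Möttönen *et al.*, 1997). In general they need not be convex, nor even star-shaped about the median (Nagy, 2017). Non-convexity already occurs for elliptical distributions, and Singha *et al.* (2023, Remark 2.4) describe it as the rule outside spherical symmetry.

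Most of the precise information concerns the limit $\lambda\uparrow1$. Girard and Stupfler (2017) proved that, under a finite variance, the limiting shape depends only on the covariance matrix. This shape is not convex when one variance dominates the others. Girard and Stupfler (2015) treated regularly varying densities with tail index $\alpha\le2$. For $\alpha<2$, they expressed the limiting magnitude of $q(\lambda u)$ through an integral $J(u)$, whose geometry is not apparent from its definition. Paindaveine and Virta (2021) and Singha *et al.* (2026) studied the divergence and the growth rate of extreme quantiles without moment conditions. To our knowledge, no earlier work establishes convexity at all levels for a non-spherical family, or says what convexity implies for the tail.

Since the regions are not affine equivariant, their convexity depends on the units in which the coordinates are recorded. The question studied here is whether there is a distribution whose regions are convex *whatever the units*, and how light its tail can be.

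We prove that the elliptical Cauchy distribution has this property, at every level and in every dimension. Conversely, the property forces all marginal tails to be at least of Cauchy order. This converse needs no symmetry, smoothness or regular variation, and it rules out every density with a finite mean. We then return to the framework of Girard and Stupfler (2015). For asymptotically symmetric densities, with a condition on the gradient when $d=2$, we show that $\alpha=1$ is also the exact threshold for the convexity of the extreme regions.

Section 2 contains the statements, Section 3 specializes them to familiar models, and Section 4 gives the proofs.

## 2 Main results

Write $U(x)=x/\|x\|$, with $U(0)=0$, and let $X^*$ be an independent copy of $X$. The spatial rank function $F(x)=\mathbb E\,U(x-X)$ is a homeomorphism from $\mathbb R^d$ onto $B^d$, with inverse $q$ (Konen and Paindaveine, 2022, Theorem 6.2). Hence
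$$R_\lambda(X)=\{x:\Psi(x)\ge1-\lambda^2\},\qquad\text{where }\Psi=1-\|F\|^2 .$$
The function $\Psi$ is continuous and positive, and it vanishes at infinity. It is the total variance of a random unit vector, so that
$$\Psi(x)=\tfrac12\,\mathbb E\|U(x-X)-U(x-X^*)\|^2=\min_{c\in\mathbb R^d}\mathbb E\|U(x-X)-c\|^2, \tag{1}$$
see also Singha *et al.* (2026, Proposition 3.6).

For a positive definite matrix $\Sigma$, the Cauchy$(\Sigma)$ distribution has density proportional to $(1+x^\top\Sigma^{-1}x)^{-(d+1)/2}$. Our starting point is that both $F$ and $\Psi$ have simple expressions in this model.

**Proposition 1.** *Let $X$ be Cauchy$(\Sigma)$. Let $\Theta$ be uniform on $[0,2\pi]$ and independent of $(X,X^*)$, and set $T=\|X\|^2\cos^2\Theta+\|X^*\|^2\sin^2\Theta$. Then, for all $x\in\mathbb R^d$,*
$$F(x)=\mathbb E\left[(\Sigma+xx^\top+\|X\|^2I)^{-1/2}\right]x\qquad\text{and}\qquad\Psi(x)=\mathbb E\left[\frac1{1+x^\top(\Sigma+TI)^{-1}x}\right].$$

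Thus $\Psi$ is an average of functions with ellipsoidal level sets. This alone does not give convexity, because averaging does not preserve quasi-concavity. The specific distribution of $T$ is needed for our first main result.

**Theorem 1.** *Let $X$ be Cauchy$(\Sigma)$, with $d\ge2$ and $\Sigma$ an arbitrary positive definite matrix. For every $\lambda\in(0,1)$, the region $R_\lambda(X)$ is strictly convex, and its boundary is a smooth hypersurface with positive principal curvatures.*

For the converse, let $A_\varepsilon=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$. Up to a dilation, replacing $X$ by $A_\varepsilon X$ only changes the unit of $X_1$.

**Theorem 2.** *Let $X$ be any random vector with a density, such that*
$$\liminf_{t\to\infty}t\,\mathbb P(X_1>t)=0 .$$
*For every $\lambda_0\in(0,1)$ and all sufficiently small $\varepsilon>0$, at least one of the regions $R_\lambda(A_\varepsilon X)$, $\lambda_0\le\lambda<1$, is not convex.*

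Coordinates may be permuted and reflected, and the Cauchy family is closed under invertible linear maps. The two theorems therefore answer our question.

**Corollary 1.** *If $X$ has a density and $R_\lambda(AX)$ is convex for all $\lambda\in(0,1)$ and all positive definite diagonal matrices $A$, then*
$$\liminf_{t\to\infty}t\,\mathbb P(X_j>t)>0\quad\text{and}\quad\liminf_{t\to\infty}t\,\mathbb P(X_j<-t)>0\qquad\text{for all }j .$$
*The order $1/t$ is optimal: Cauchy vectors satisfy the hypothesis, and their marginal tails are asymptotic to multiples of $1/t$.*

We next consider extreme regions in a nonparametric class. The condition below follows from the one used by Cai *et al.* (2011) and Girard and Stupfler (2015); see Lemmas 3 and 4 in the latter paper.

$(M_\alpha)$ There are a function $V$, regularly varying at infinity with index $-\alpha<0$, and a positive continuous function $Q$ on $\mathbb R^d\setminus\{0\}$, such that the density $f$ of $X$ satisfies
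$$f_t(y):=\frac{t^df(ty)}{V(t)}\to Q(y)\quad\text{as }t\to\infty,\text{ locally uniformly in }y\ne0 .$$

The function $Q$ is then homogeneous of degree $-d-\alpha$. To control curvatures in the plane, we add a condition which is void when $d\ge3$.

$(G)$ If $d=2$, then $f$ is $C^1$ outside a compact set, $Q$ is $C^1$, and $\nabla f_t\to\nabla Q$ locally uniformly on $\mathbb R^2\setminus\{0\}$.

**Theorem 3.** *Assume that $(M_\alpha)$ holds and that $Q$ is even.*

*(i) If $\alpha\le1$ and $(G)$ holds, then for every invertible matrix $A$ there is $\lambda_0<1$ such that $R_\lambda(AX)$ is convex for all $\lambda\in(\lambda_0,1)$.*

*(ii) If $\alpha>1$, then for every sufficiently small $\varepsilon>0$ there is $\lambda_0<1$ such that $R_\lambda(A_\varepsilon X)$ is non-convex for all $\lambda\in(\lambda_0,1)$.*

These statements concern the regions themselves, not only their limits. Note also that Theorem 2 detects more than the tail index. If $\alpha=1$ and $V(t)=1/(t\log t)$ in Theorem 3(i), then Theorem 2 shows that $\lambda_0$ cannot be chosen independently of $A$.

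## 3 Illustrations

The Student density with $\alpha$ degrees of freedom is proportional to $(1+x^\top\Sigma^{-1}x/\alpha)^{-(d+\alpha)/2}$. It satisfies $(M_\alpha)$ and $(G)$ with an even $Q$. By Theorem 3, *its sufficiently extreme regions are convex for each $\Sigma$ if and only if $\alpha\le1$.* The same holds for the elliptical Pareto model of Girard and Stupfler (2015). Their numerical study covers $1.3\le\alpha\le4$, and so lies entirely above the threshold.

To compare the two sides, let $d=2$ and $\Sigma=\operatorname{diag}(\sigma_1,\sigma_2)$ with $\sigma_1>\sigma_2$. For $\alpha>2$, the limiting contour found by Girard and Stupfler (2017) is a level curve of
$$x\mapsto\frac{\sigma_2x_1^2+\sigma_1x_2^2}{\|x\|^4}.$$
On the line $x_1=1$, this function has a strict local minimum at $x_2=0$ as soon as $\sigma_1>2\sigma_2$. A variance ratio above 2 thus destroys convexity. Moreover, the contour is shorter along the axis of larger scatter.

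For $\alpha=1$, no ratio destroys convexity. In addition, if $(e_i)$ is the canonical basis, Proposition 1 gives
$$\Psi(re_i)=\mathbb E\left[\frac{\sigma_i+T}{\sigma_i+T+r^2}\right].$$
This increases with $\sigma_i$ and decreases with $r>0$, so every Cauchy region is longer along the axis of larger scatter.

We do not know whether the Student regions with $\alpha<1$ are convex at all levels.

## 4 Proofs

Paragraph 4.1 proves a one-dimensional variance inequality. Paragraph 4.2 proves Proposition 1 and shows that the density of $T$ has the form required by that inequality. Theorems 1, 2 and 3 are proved in Paragraphs 4.3, 4.4 and 4.5.

### 4.1 Preliminary results

In this paragraph, sums run over $i=2,\dots,d$. Fix $D_0\ge1$, numbers $\sigma_2\ge\dots\ge\sigma_d>0$, and vectors $y\neq0$ and $h$ indexed by $i=2,\dots,d$. For $\tau\ge0$, put
$$\xi_i(\tau)=\frac1{\tau+\sigma_i},\qquad z(\tau)=(y_i\xi_i(\tau))_i,\qquad g(\tau)=\frac1{\sqrt{\tau+\sigma_2}},$$
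$$D(\tau)=D_0+\tau+\sum y_i^2\xi_i(\tau),\qquad C(\tau)=\sum h_i^2\xi_i(\tau).$$
The function $D$ is strictly convex and tends to infinity, and
$$D(\tau_2)-D(\tau_1)=(\tau_2-\tau_1)\big(1-\langle z(\tau_1),z(\tau_2)\rangle\big),\qquad D'=1-\|z\|^2. \tag{2}$$
Let $\tau_*$ minimize $D$ on $[0,\infty)$, and set $c=z(\tau_*)$. Then $\|c\|\le1$, with equality if $\tau_*>0$. Hence
$$\mathcal B=\{z:\|z\|^2\le\langle z,c\rangle\}$$
is a ball of diameter at most 1. Since the $\xi_i$ decrease, $z(\tau)\in\mathcal B$ for all $\tau\ge\tau_*$.

The first lemma pairs the points at which $D$ takes the same value, as in the classical Cauchy–Schlömilch substitution.

**Lemma 1.** *Let $0<\tau_-<\tau_+$ satisfy $D(\tau_-)=D(\tau_+)$. Set $a=z(\tau_-)$, $b=z(\tau_+)$ and $w_\pm=g(\tau_\pm)/|D'(\tau_\pm)|$. Then*

*(i)* $\displaystyle\frac{w_-w_+}{w_-+w_+}\langle h,a-b\rangle^2\le\frac12\int_{\tau_-}^{\tau_+}C(\tau)g(\tau)\,d\tau$;

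*(ii)* $\displaystyle\frac{w_-a+w_+b}{w_-+w_+}\in\mathcal B$.

**Proof of Lemma 1.** Write $\xi_i^\pm$ and $g_\pm$ for the values at $\tau_\pm$. We have $\tau_-<\tau_*<\tau_+$, so $\|c\|=1$. By (2), $\langle a,b\rangle=1$, and
$$\Delta_-:=|D'(\tau_-)|=\|a\|^2-1=\langle a,a-b\rangle,\qquad\Delta_+:=|D'(\tau_+)|=1-\|b\|^2=\langle b,a-b\rangle .$$

(i) These identities give
$$\frac1{w_-}+\frac1{w_+}=\sum y_i^2(\xi_i^--\xi_i^+)\left(\frac{\xi_i^-}{g_-}+\frac{\xi_i^+}{g_+}\right).$$
By the Cauchy–Schwarz inequality, the left-hand side of (i) is therefore at most
$$\sum h_i^2\,\frac{\xi_i^--\xi_i^+}{\xi_i^-/g_-+\xi_i^+/g_+}.$$
Now $(\xi_i/g)^2=P_i(\xi_i)$, where $P_i(\xi)=\xi+(\sigma_2-\sigma_i)\xi^2$ is convex. Bounding $P_i$ from above by its chord yields
$$\int_{\tau_-}^{\tau_+}\xi_i\,g\,d\tau=\int_{\xi_i^+}^{\xi_i^-}\frac{d\xi}{\sqrt{P_i(\xi)}}\ge\frac{2(\xi_i^--\xi_i^+)}{\sqrt{P_i(\xi_i^-)}+\sqrt{P_i(\xi_i^+)}},$$
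and (i) follows.

(ii) Introduce
$$p_i=a_ib_i,\qquad r_i=\frac{\tau_++\sigma_i}{\tau_-+\sigma_i},\qquad\gamma=\frac{g_-}{g_+},\qquad\theta=\frac{w_-}{w_-+w_+},\qquad\bar z=\theta a+(1-\theta)b .$$
The $p_i$ are nonnegative with sum 1, and $r_i\ge\gamma^2>1$. Since $a_i=r_ib_i$,
$$\Delta_-=\sum p_i(r_i-1)\ge\gamma^2\sum p_i(1-1/r_i)=\gamma^2\Delta_+ .$$
The definition of $\theta$ reads $\theta\Delta_-=\gamma(1-\theta)\Delta_+$. It follows that $(1+\gamma)\theta\le1$, and that
$$1-\|\bar z\|^2=(1-\theta)^2\Delta_+-\theta^2\Delta_-=(1-\theta)\Delta_+\big(1-(1+\gamma)\theta\big)\ge0. \tag{3}$$

Next, let $\theta_*=(\tau_*-\tau_-)/(\tau_+-\tau_-)$ and $u_i=1-\theta_*+\theta_*r_i$, so that $c_i=a_i/u_i$. Then $\langle\theta_*a+(1-\theta_*)b,c\rangle=\sum p_i=1$, and hence
$$1-\langle\bar z,c\rangle=(1-\langle b,c\rangle)(1-\theta/\theta_*). \tag{4}$$
The equality $\|c\|=1$ can be written as
$$\sum p_i\,(r_i/u_i^2-1)=0. \tag{5}$$
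Because $r_i-u_i^2=(r_i-1)\big((1-\theta_*)^2-\theta_*^2r_i\big)$, the factor $r_i/u_i^2-1$ has the sign of $r_*-r_i$, where $r_*=(1-\theta_*)^2/\theta_*^2$.

This has two consequences. First, (5) forces $r_*\ge\gamma^2$, that is, $1/\theta_*\ge1+\gamma$. Second, $u_i/r_i$ is a decreasing function of $r_i$. Comparing it with the value of this function at $r_*$ and using (5), we get
$$0\le\sum p_i\left(\frac{r_i}{u_i^2}-1\right)\frac{u_i}{r_i}=\langle b,c\rangle-\theta_*-(1-\theta_*)\|b\|^2 .$$
Thus $0\le1-\langle b,c\rangle\le(1-\theta_*)\Delta_+$.

If $\theta\ge\theta_*$, then (4) is nonpositive. If $\theta<\theta_*$, the two factors in (4) are nonnegative, and they are bounded by $(1-\theta)\Delta_+$ and $1-(1+\gamma)\theta$ respectively. In both cases (4) does not exceed (3), which means that $\bar z\in\mathcal B$. ■

The next inequality plays the part that the variance inequality of Brascamp and Lieb (1976) plays for marginals of log-concave functions. The weight is only required to be monotone.

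**Lemma 2.** *Let $\tau$ be a random variable on $(0,\infty)$ with density $\omega gD^{-2}$, where $\omega$ is nonnegative and nondecreasing. Set $\zeta=\langle h,z(\tau)\rangle$. Then*
$$4\,\mathbb E\left[\frac{(\zeta-\mathbb E\zeta)^2}{D(\tau)}\right]\le\mathbb E\,C(\tau)+\|h\|^2 .$$

**Proof of Lemma 2.** There is a measure $\Omega$ on $[0,\infty)$ such that $\omega(t)=\Omega([0,t))$ for almost all $t$. We may thus take $\tau$ to be the second component of a pair $(\ell,\tau)$ with distribution $\mathbb 1_{\{\tau>\ell\}}\,g(\tau)D(\tau)^{-2}\,\Omega(d\ell)\,d\tau$. With $\bar\zeta=\mathbb E[\zeta\mid\ell,D(\tau)]$,
$$\mathbb E\left[\frac{(\zeta-\mathbb E\zeta)^2}{D}\right]=\mathbb E\left[\frac{(\zeta-\bar\zeta)^2}{D}\right]+\mathbb E\left[\frac{(\bar\zeta-\mathbb E\zeta)^2}{D}\right]. \tag{6}$$
Given $\ell$ and $D(\tau)=r$, the variable $\tau$ is distributed on the solutions of $D=r$ in $(\ell,\infty)$, with probabilities proportional to $g/|D'|$. Either there is one such solution, which is at least $\tau_*$, or there are two, $\tau_-<\tau_+$.

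Only the second case contributes to the first term on the right of (6). By Lemma 1(i), this term is
$$\iint_{\text{two solutions}}\frac{w_-w_+}{w_-+w_+}\langle h,a-b\rangle^2\,\frac{dr}{r^3}\,\Omega(d\ell)\le\frac12\iint_{\tau>\ell}C(\tau)g(\tau)\int_{D(\tau)}^\infty\frac{dr}{r^3}\,d\tau\,\Omega(d\ell)=\frac14\,\mathbb E\,C(\tau).$$

In both cases $\mathbb E[z(\tau)\mid\ell,D(\tau)]$ belongs to $\mathcal B$, by Lemma 1(ii) in the second one. Hence $\bar\zeta$ takes its values in an interval of length at most $\|h\|$, and its variance is at most $\|h\|^2/4$. Since $D\ge1$, this bounds the last term of (6). ■

### 4.2 Auxiliary results on the Cauchy distribution

We write $X=Z/|N|$, where $Z\sim\mathcal N(0,\Sigma)$ and $N\sim\mathcal N(0,1)$ are independent, and we set $k(\tau)=\det(I+\Sigma/\tau)^{-1/2}$.

**Proof of Proposition 1.** We use three standard Gaussian integrals:
$$\frac1r=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-r^2/(2\tau)}\frac{d\tau}{\tau^{3/2}},\qquad\mathbb E\left[|N|e^{-mN^2/2}\right]=\frac{\sqrt{2/\pi}}{1+m},$$
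$$\mathbb E\left[(y-Z)e^{-\|y-Z\|^2/(2\tau)}\right]=\tau k(\tau)\,e^{-y^\top(\Sigma+\tau I)^{-1}y/2}\,(\Sigma+\tau I)^{-1}y .$$
Applied to $F(x)=\mathbb E\,U(|N|x-Z)$, together with Fubini's theorem, they give
$$F(x)=\int_0^\infty\frac{k(\tau)}{\pi\sqrt\tau}\,\frac{(\Sigma+\tau I)^{-1}x}{1+x^\top(\Sigma+\tau I)^{-1}x}\,d\tau .$$
By the Sherman–Morrison formula, the last fraction equals $(\Sigma+xx^\top+\tau I)^{-1}x$. Therefore $F(x)=\phi(\Sigma+xx^\top)x$, where
$$\phi(s):=\int_0^\infty\frac{k(\tau)}{\pi\sqrt\tau}\frac{d\tau}{s+\tau}=\mathbb E\,\frac{|N|}{\sqrt{sN^2+\|Z\|^2}}=\mathbb E\,(s+\|X\|^2)^{-1/2}. \tag{7}$$
The middle equality comes from the first two Gaussian integrals and $\mathbb E\,e^{-\|Z\|^2/(2\tau)}=k(\tau)$. This proves the first formula.

Since $\mathbb E(a\cos^2\Theta+b\sin^2\Theta)^{-1}=(ab)^{-1/2}$ for $a,b>0$, we have $\phi(s)^2=\mathbb E(s+T)^{-1}$. Thus
$$\|F(x)\|^2=x^\top\phi^2(\Sigma+xx^\top)\,x=\mathbb E\left[x^\top(\Sigma+xx^\top+TI)^{-1}x\right],$$
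and a second use of the Sherman–Morrison formula gives the expression of $\Psi$. ■

**Lemma 3.** *If $\Sigma$ has eigenvalues $1=\sigma_1\ge\sigma_2\ge\dots\ge\sigma_d>0$, then $T$ has a density of the form*
$$\tau\mapsto\frac{\omega(\tau)}{(1+\tau)\sqrt{\tau+\sigma_2}}\qquad\text{with }\omega\text{ nondecreasing on }(0,\infty).$$

**Proof of Lemma 3.** Let $W=\|X\|^2$ and
$$H_-(\tau)=\mathbb E\big[(\tau-W)^{-1/2}\mathbb 1_{\{W<\tau\}}\big],\qquad H_+(\tau)=\mathbb E\big[(W-\tau)^{-1/2}\mathbb 1_{\{W>\tau\}}\big].$$
Given $(X,X^*)$, the variable $T$ has the arcsine distribution between $\|X\|^2$ and $\|X^*\|^2$. Its density is therefore $(2/\pi)H_-H_+$.

We have $(s+W)^{-1/2}=\pi^{-1}\int_W^\infty(\tau-W)^{-1/2}(s+\tau)^{-1}d\tau$. So (7) and the injectivity of the Stieltjes transform give $H_-(\tau)=k(\tau)/\sqrt\tau$ almost everywhere. We may thus take
$$\omega(\tau)=\frac2\pi\,\sqrt{\tau(1+\tau)}\,H_+(\tau)\prod_{i\ge3}(1+\sigma_i/\tau)^{-1/2}.$$
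The product is nondecreasing in $\tau$. The density of $W$ at $s$ is $(2\pi)^{-1/2}s^{-3/2}\psi(1/s)$, where $\psi(r)=\mathbb E[\|Z\|e^{-r\|Z\|^2/2}]$. With $t=1/\tau$, this gives
$$\sqrt{2\pi\tau(1+\tau)}\,H_+(\tau)=\sqrt{1+1/t}\int_0^t\frac{\psi(r)}{\sqrt{t-r}}\,dr. \tag{8}$$
It remains to show that (8) is nonincreasing in $t$.

We first check that $(1+r)^{3/4}\psi(r)$ is nonincreasing. We have $-2\psi'(r)/\psi(r)=\mathbb E\|Y\|^3/\mathbb E\|Y\|$, where $Y$ has independent centered Gaussian coordinates with variances $s_i=\sigma_i/(1+r\sigma_i)$. Let $s=s_1+\dots+s_d$. Gaussian integration by parts and the Cauchy–Schwarz inequality yield
$$\mathbb E\|Y\|^3=\sum_{i=1}^ds_i\,\mathbb E\left[\|Y\|+\frac{Y_i^2}{\|Y\|}\right]\ge s\,\mathbb E\|Y\|+s_1\frac{(\mathbb E|Y_1|)^2}{\mathbb E\|Y\|}.$$
As $(\mathbb E\|Y\|)^2\le s$ and $s\ge s_1=1/(1+r)$, we obtain the required bound
$$-2\frac{\psi'(r)}{\psi(r)}\ge s+\frac{2s_1^2}{\pi s}\ge\left(1+\frac2\pi\right)s_1>\frac3{2(1+r)}.$$

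Consequently $\psi$ is a positive mixture of the functions $(1+r)^{-3/4}\mathbb 1_{\{r<r_0\}}$, $0<r_0\le\infty$, and it suffices to consider (8) for one of them. For $t\ge r_0$, both factors in (8) decrease. For $t\le r_0$, put $b=t/(1+t)$ and substitute $t-r=(1+t)v$. Then (8) becomes $I_1(b)/I_2(b)$, with
$$I_1(b)=\int_0^bv^{-1/2}(1-v)^{-3/4}dv,\qquad I_2(b)=b^{1/2}(1-b)^{-1/4}.$$
Both functions vanish at 0, and $I_2'/I_1'=\big((1-b)^{1/2}+(1-b)^{-1/2}\big)/4$ is increasing. The ratio $I_2/I_1$ is a running average of this function, so it increases too. ■

### 4.3 Proof of Theorem 1

By equivariance, assume that $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $1=\sigma_1\ge\dots\ge\sigma_d>0$. By Proposition 1, $\Psi$ is smooth and can be differentiated under the expectation, and $\partial_x\Psi(x)<0$ for $x\ne0$. Here $\partial_v$ denotes the derivative along the vector $v$. We claim that, for all $x$ and all $v\ne0$,
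$$\partial_v\Psi(x)=0\quad\Longrightarrow\quad\partial_v^2\Psi(x)<0. \tag{9}$$

Use the notation of Paragraph 4.1 with
$$D_0=1+\|x\|^2,\qquad y_i=\sqrt{1-\sigma_i}\,x_i,\qquad h_i=\sqrt{1-\sigma_i}\,v_i .$$
Then $D(\tau)=(1+\tau)(1+x^\top(\Sigma+\tau I)^{-1}x)$. Proposition 1 and Lemma 3 give $\Psi(x)=\int_0^\infty\omega g/D\,d\tau$. Viewing $D$ as a function of $x$, we have
$$\partial_vD=2(\langle x,v\rangle+\zeta),\qquad\partial_v^2D=2(\|v\|^2+C),\qquad\text{where }\zeta=\langle h,z(\tau)\rangle .$$
Let $m=\int_0^\infty\omega gD^{-2}d\tau$, and let $\tau$ have density $\omega gD^{-2}/m$. The condition $\partial_v\Psi(x)=0$ says that $\langle x,v\rangle=-\mathbb E\zeta$. In that case
$$\partial_v^2\Psi(x)=-2m\left(\|v\|^2+\mathbb E\,C-4\,\mathbb E\left[\frac{(\zeta-\mathbb E\zeta)^2}D\right]\right)\le-2m(\|v\|^2-\|h\|^2)<0 .$$
The first inequality follows from Lemma 2 when $y\ne0$, and it is trivial when $y=0$, since then $\zeta=0$. This proves (9).

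By (9), the minimum of $\Psi$ on a segment is never attained at an interior point. Hence $R_\lambda(X)$ is strictly convex. Its boundary is a level set of $\Psi$ on which $\nabla\Psi\ne0$, and (9) states that its principal curvatures are positive. ■

### 4.4 Proof of Theorem 2

In the limit $\varepsilon\to0$, convexity becomes a nonlocal inequality on the survival function of $X_1$. We exploit it by touching this function from below with a barrier, a device familiar from the theory of viscosity solutions (see Caffarelli and Silvestre, 2009).

**Lemma 4.** *Let $\xi$ be a real random variable with continuous survival function $G$, and let $F_0(x,y)=\mathbb E\,U((x-\xi,y))$ for $(x,y)\in\mathbb R^2$. Assume that*
$$1-\|F_0(x,y)\|\le2G(x)\qquad\text{for all large }x\text{ and all }y>0. \tag{10}$$
*Then $\liminf_{t\to\infty}tG(t)>0$.*

**Proof of Lemma 4.** After a translation, $G(0)=1/2$. The left-hand side of (10) is positive, so $G>0$ everywhere. Suppose that $\liminf tG(t)=0$.

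*Choice of $x$.* Take $x_0\ge500$ such that $G(x_0/2)\le1/4$ and (10) holds for $x\ge x_0$. Let $\varphi(s)=s^{-1}+s^{-3/2}$, and take $0<\delta<10^{-7}$ such that $\delta\varphi\le G$ on $[x_0/2,x_0]$. The function $\delta\varphi-G$ tends to 0 at infinity and is positive at arbitrarily large points. Its maximum on $[x_0/2,\infty)$ is thus positive, and is attained at some $x>x_0$. Hence
$$G(x)\le2\delta/x\qquad\text{and}\qquad G(s)\ge\widetilde G(s):=G(x)+\delta(\varphi(s)-\varphi(x))\quad\text{for }s\ge x/2. \tag{11}$$

*Choice of $y$.* Put
$$\rho_s=\sqrt{(x-s)^2+y^2},\qquad K(s)=\frac{y^2}{2\rho_s^3},\qquad\mathcal W=[x/2,3x/2].$$
The function $K$ is a probability density, symmetric about $x$. The quantity $L=y^{-2}\int_{\mathcal W}(s-x)^2K(s)\,ds$ is continuous in $y$, is less than 1 at $y=x/2$, and tends to infinity as $y\downarrow0$. We fix $y\in(0,x/2)$ such that $L=56\sqrt x$.

*A reformulation of (10).* Let $n_s=(x-s,y)/\rho_s$. The second coordinate of $F_0(x,y)$ is positive, and the first is at least $2^{-1/2}(1-G(x/2))-G(x/2)>0$. Thus $F_0(x,y)$ has direction $n_a$ for some $a<x$, and $1-\|F_0(x,y)\|=\mathbb E(1-\langle n_\xi,n_a\rangle)$. Direct differentiation gives
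$$\frac{d}{ds}\,\rho_a(1-\langle n_s,n_a\rangle)=2(s-a)K(s). \tag{12}$$
By Fubini's theorem, (10) therefore reads
$$\int_{\mathbb R}H(s)K(s)\,ds\le\rho_aG(x),\qquad\text{where }H(s)=(s-a)_+G(s)+(a-s)_+(1-G(s)). \tag{13}$$

*Bounds on both sides.* Let $I=\int_0^\infty(a-s)_+K(s)\,ds$. Since $\rho_s\le\sqrt2\,x$ on $[0,x]$, we have $I\ge a_+^2y^2/(12x^3)$. Integrating (12) over $(-\infty,a)$ gives
$$\rho_a=x-a+2\int_{\mathbb R}(a-s)_+K(s)\,ds\le x-a+2I+y^2/x. \tag{14}$$
We have $H\ge0$ everywhere, and $H(s)\ge(a-s)_+/2$ for $s\ge0$. On $\mathcal W$, (11) and the bound $\widetilde G\ge-1/4$ imply that $H(s)\ge(s-a)\widetilde G(s)+(a-s)_+/4$. Using the symmetry of $K$ and the identity $s\varphi(s)=1+s^{-1/2}$, we deduce that
$$\int_{\mathbb R}HK\ge\frac I4+G(x)(x-a)\int_{\mathcal W}K+\delta\int_{\mathcal W}(s^{-1/2}-x^{-1/2})K-\delta a\int_{\mathcal W}(\varphi(s)-\varphi(x))K. \tag{15}$$
Here $\int_{\mathcal W}K\ge1-2y^2/x^2$. In the last two integrals we apply Taylor's formula at $x$. The linear terms cancel by symmetry, which leaves
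$$\int_{\mathcal W}(s^{-1/2}-x^{-1/2})K\ge\frac{Ly^2}{8x^{5/2}},\qquad\int_{\mathcal W}(\varphi(s)-\varphi(x))K=\beta\frac{Ly^2}{x^3}\quad\text{with }\frac14\le\beta\le9 .$$

*Conclusion.* Insert these bounds, (14) and (15) into (13), and multiply by $x^3/y^2$. Since $G(x)\le2\delta/x\le1/16$, we get
$$0\ge\frac{a_+^2}{96}-2\delta x-4\delta(x-a)+\frac{\delta L\sqrt x}8-\delta\beta La=\delta x+\frac{a_+^2}{96}-\delta(\beta L-4)a .$$
As $0\le\beta L-4\le504\sqrt x$, minimizing over $a$ shows that the right-hand side is at least $\delta x(1-24\cdot504^2\delta)$. This is positive, a contradiction. ■

**Proof of Theorem 2.** Suppose that, along a sequence $\varepsilon\to0$, all the regions $R_\lambda(A_\varepsilon X)$ with $\lambda\ge\lambda_0$ are convex. The rank function $F_\varepsilon$ of $A_\varepsilon X$ then satisfies
$$\|F_\varepsilon(xe_1)\|\le\max\big(\lambda_0,\ \|F_\varepsilon(xe_1+ye_2)\|,\ \|F_\varepsilon(xe_1-ye_2)\|\big)\qquad\text{for }x\in\mathbb R,\ y>0 .$$
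Let $\varepsilon\to0$. With $\xi=X_1$, dominated convergence gives $|1-2G(x)|\le\max(\lambda_0,\|F_0(x,y)\|)$. This implies (10) as soon as $1-2G(x)>\lambda_0$. Lemma 4 then contradicts the hypothesis of the theorem. ■

### 4.5 Proof of Theorem 3

Set $k_0(x,y)=U(x-y)-U(x)$ and $k_1(x,y)=1-\langle U(x-y),U(x)\rangle$, so that $k_1=\|k_0\|^2/2$ for $x\notin\{0,y\}$. For $\alpha<2$, define
$$J(x)=\int_{\mathbb R^d}k_1(x,y)Q(y)\,dy,\qquad x\ne0 .$$
This function is positive and homogeneous of degree $-\alpha$. On the unit sphere $S^{d-1}$, it is the limit in Theorem 1(ii) of Girard and Stupfler (2015). We need a version of their result which includes derivatives.

**Lemma 5.** *If $(M_\alpha)$ holds with $\alpha<2$, then $\Psi(tx)/V(t)\to2J(x)$ as $t\to\infty$, locally uniformly in $x\ne0$. If $(G)$ also holds, the convergence takes place in $C^2$ on compact subsets of $\mathbb R^d\setminus\{0\}$.*

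**Proof of Lemma 5.** Expanding $\|F(tx)-U(x)\|^2$ gives
$$\frac{\Psi(tx)}{V(t)}=2\int k_1(x,y)f_t(y)\,dy-V(t)\left\|\int k_0(x,y)f_t(y)\,dy\right\|^2. \tag{16}$$
The density of $\|X\|$ at $r$ is asymptotic to a multiple of $V(r)/r$. By Karamata's theorem (Bingham *et al.*, 1987, Propositions 1.5.8 and 1.5.10), the integrals $\int_{\|y\|<\eta}\|y\|^2f_t$ and $\int_{\|y\|>1/\eta}f_t$ converge to multiples of $\eta^{2-\alpha}$ and $\eta^\alpha$. Letting $\eta\to0$, we obtain
$$\int\min(1,\|y\|^2)\,|f_t(y)-Q(y)|\,dy\to0. \tag{17}$$
Moreover, if $\alpha/2<\beta<\min(1,\alpha)$, then
$$\int\min(1,\|y\|)f_t(y)\,dy\le\frac{\mathbb E\|X\|^\beta}{t^\beta V(t)}=o\big(V(t)^{-1/2}\big). \tag{18}$$

Let $x$ range over a compact annulus. Let $\chi$ be a smooth function with compact support in $\mathbb R^d\setminus\{0\}$, equal to 1 near this annulus. On the support of $1-\chi$, the $x$-derivatives of order at most 2 of $k_0$ and $k_1$ are $O(\min(1,\|y\|))$ and $O(\min(1,\|y\|^2))$ respectively. The contributions of $(1-\chi)f_t$ to (16) are thus controlled in $C^2$ by (17) and (18).

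The contributions of $\chi f_t$ are combinations, with smooth coefficients, of $\int\chi f_t$ and of the convolution $U*(\chi f_t)$. The weak derivatives of $U$ of order less than $d$ are locally integrable, and $\chi f_t\to\chi Q$ uniformly. Hence $U*(\chi f_t)\to U*(\chi Q)$ locally in $C^{d-1}$. If $d=2$ and $(G)$ holds, one more derivative can be placed on $\chi f_t$.

In the relevant norm, the first term on the right of (16) therefore tends to $2J$, and the second tends to 0. ■

For unit vectors $u,w$ with $\langle u,w\rangle=c$, and for $\alpha\in(0,2)$, let
$$\kappa(c)=\frac\alpha2\int_{\mathbb R}k_1(u,sw)\frac{ds}{|s|^{1+\alpha}} .$$
The function $\kappa$ is even and positive. It is continuous on $[-1,1]$, because $k_1(u,sw)\le2\min(1,s^2)$. If $Q$ is even, polar coordinates show that the function $J$ attached to $AX$ is
$$J_A(x)=\frac1{\alpha\|x\|^\alpha}\int_{S^{d-1}}\|Aw\|^\alpha\,\kappa\big(\langle U(x),U(Aw)\rangle\big)\,Q(w)\,dw, \tag{19}$$
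where $dw$ is the surface measure. The threshold $\alpha=1$ comes from the following equation.

**Lemma 6.** *On $(-1,1)$, one has $(1-c^2)\,\kappa''(c)=\alpha(1-\alpha)\,\kappa(c)$.*

**Proof of Lemma 6.** Let $\rho=(1-2sc+s^2)^{1/2}$ and $K=\partial_s^2\rho/2=(1-c^2)/(2\rho^3)$. We have $\partial_sk_1(u,sw)=2sK$, so an integration by parts gives $\kappa(c)=\int_{\mathbb R}|s|^{1-\alpha}K\,ds$.

Since $\partial_c^2\rho=-s^2/\rho^3$, we have $(1-c^2)\partial_c^2\rho=-s^2\partial_s^2\rho$. Differentiating twice in $s$ yields $(1-c^2)\partial_c^2K=-\partial_s^2(s^2K)$. Multiply by $|s|^{1-\alpha}$ and integrate by parts twice on each half-line. The boundary terms are $O(|s|^{2-\alpha})$ at 0 and $O(|s|^{-1-\alpha})$ at infinity, so they vanish, and the equation follows. ■

**Proof of Theorem 3.** (i) The assumptions are preserved by invertible linear maps, so we may take $A=I$. By Lemma 6, $\kappa$ is convex. It is also even, so $c\kappa'(c)\ge0$.

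Let $u(\theta)$ be a great circle parametrized by arc length, and let dots denote derivatives in $\theta$. For $w\in S^{d-1}$, the function $c(\theta)=\langle u(\theta),w\rangle$ satisfies $\ddot c=-c$ and $\dot c^2\le1-c^2$. Wherever $|c|<1$, we thus have
$$\frac{d^2}{d\theta^2}\kappa(c)=\dot c^2\kappa''(c)-c\kappa'(c)\le\alpha(1-\alpha)\kappa(c).$$
Lemma 6 also gives $\kappa'(c)=O(|\log(1-c^2)|)$ as $|c|\to1$. Hence $\theta\mapsto\kappa(c(\theta))$ is $C^1$ across the isolated points where $|c|=1$, and the inequality holds on the whole circle in the sense of distributions.

The function $J$ is $C^2$ by Lemma 5. Integrating in $w$ and using (19), we get $\ddot J\le\alpha(1-\alpha)J$ along every great circle. The function $\Gamma=J^{-1/\alpha}$ then satisfies
$$\ddot\Gamma+\Gamma\ge\left(1-\frac{\ddot J}{\alpha J}\right)\Gamma\ge\alpha\Gamma>0 .$$
Since $\Gamma$ is homogeneous of degree 1, its Hessian at $u$ annihilates $u$, and the associated quadratic form equals $\ddot\Gamma+\Gamma$ at $\dot u$. It follows that $\partial_v^2\Gamma(u)>0$ whenever $v$ is not parallel to $u$. Because $\partial_uJ(u)\ne0$, we conclude that, for all $u,v\in S^{d-1}$,
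$$\partial_vJ(u)=0\quad\Longrightarrow\quad\partial_v^2J(u)<0 .$$

By compactness and Lemma 5, there is $t_0$ such that (9) holds whenever $\|x\|\ge t_0$. Take $\lambda$ with $1-\lambda^2<\min_{\|x\|\le t_0}\Psi(x)$. If $R_\lambda(X)$ were not convex, $\Psi$ would have on some segment an interior minimum smaller than $1-\lambda^2$. This minimum would be attained at a point with $\|x\|>t_0$, contradicting (9).

(ii) Let $\Psi_\varepsilon$ be the function $\Psi$ attached to $A_\varepsilon X$. It suffices to find, for each small $\varepsilon$, numbers $y>0$ and $b>1$ such that
$$\Psi_\varepsilon(t(e_1\pm ye_2))\ge b\,\Psi_\varepsilon(te_1)\qquad\text{for all large }t. \tag{20}$$
Indeed, for every $\lambda$ close to 1 there is a large $t$ with $b\Psi_\varepsilon(te_1)=1-\lambda^2$. The points $t(e_1\pm ye_2)$ then belong to $R_\lambda(A_\varepsilon X)$, and their midpoint does not.

*Case $1<\alpha<2$.* Put $c=(1+y^2)^{-1/2}$. By (19) and dominated convergence,
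$$\frac{J_{A_\varepsilon}(e_1\pm ye_2)}{J_{A_\varepsilon}(e_1)}\to\frac{c^\alpha\kappa(c)}{\kappa(1)}\qquad\text{as }\varepsilon\to0 .$$
By Lemma 6, $\kappa'(c)\to-\infty$ as $c\uparrow1$. The limit therefore exceeds 1 if $y$ is small enough. Fixing such a $y$, we obtain (20) from Lemma 5.

*Case $\alpha\ge2$.* Let $\mathcal E_t$ be the event $\{\|X\|\le t/2,\ \|X^*\|\le t/2\}$, and put
$$m(t)=\mathbb E\big[\|X\|^2\mathbb 1_{\{\|X\|\le t/2\}}\big],\qquad m_1(t)=\mathbb E\big[(X_1-X_1^*)^2\mathbb 1_{\mathcal E_t}\big].$$
We claim that
$$t^2\,\mathbb P(\|X\|>t/2)=o(m(t))\qquad\text{and}\qquad\liminf_{t\to\infty}m_1(t)/m(t)>0. \tag{21}$$
This is clear if $\mathbb E\|X\|^2<\infty$. Otherwise $\alpha=2$ and $m(t)\to\infty$, and the first relation follows from Proposition 1.5.9a in Bingham *et al.* (1987). For the second, note that $f$ is comparable at infinity to a radial function, so that $\mathbb E[X_1^2\mathbb 1_{\{\|X\|\le t/2\}}]$ is of order $m(t)$. It then suffices to restrict $X^*$ to a fixed ball in the definition of $m_1$.

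Let $\varepsilon\le1$. If $\|X\|\le t/2$, then $\|U(te_1-A_\varepsilon X)-e_1\|\le2\varepsilon\|X\|/t$. By (1) and (21),
$$t^2\Psi_\varepsilon(te_1)\le(4\varepsilon^2+o(1))\,m(t).$$
On the same event, the vector $p=t(e_1\pm e_2)-A_\varepsilon X$ satisfies
$$\pm p_2\ge\|p\|/4\qquad\text{and}\qquad p_1/|p_2|=1-X_1/t+O(\varepsilon\|X\|/t).$$
The map $u\mapsto u_1/|u_2|$ is Lipschitz on $\{\|u\|\le1,\ \pm u_2\ge1/4\}$. Restricting the first expectation in (1) to $\mathcal E_t$, we get
$$t^2\Psi_\varepsilon(t(e_1\pm e_2))\ge C_1m_1(t)-C_2\varepsilon^2m(t),$$
with absolute constants $C_1,C_2>0$. In view of (21), inequality (20) holds with $y=1$ and $b=2$ when $\varepsilon$ is small enough. ■

## References

Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987) *Regular Variation*, Cambridge University Press.

Brascamp, H.J., Lieb, E.H. (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *Journal of Functional Analysis* **22**: 366–389.

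Caffarelli, L., Silvestre, L. (2009) Regularity theory for fully nonlinear integro-differential equations, *Communications on Pure and Applied Mathematics* **62**: 597–638.

Cai, J.-J., Einmahl, J.H.J., de Haan, L. (2011) Estimation of extreme risk regions under multivariate regular variation, *The Annals of Statistics* **39**: 1803–1826.

Chaudhuri, P. (1996) On a geometric notion of quantiles for multivariate data, *Journal of the American Statistical Association* **91**: 862–872.

Girard, S., Stupfler, G. (2015) Extreme geometric quantiles in a multivariate regular variation framework, *Extremes* **18**: 629–663.

Girard, S., Stupfler, G. (2017) Intriguing properties of extreme geometric quantiles, *REVSTAT* **15**: 107–139.

Hallin, M., Konen, D. (2024) Multivariate quantiles: geometric and measure-transportation-based contours, arXiv:2401.02499.

Konen, D. (2025) PDE characterization of geometric distribution functions and quantiles, *Bernoulli* **31**.

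Konen, D., Paindaveine, D. (2022) Multivariate $\rho$-quantiles: a spatial approach, *Bernoulli* **28**: 1912–1934.

Möttönen, J., Oja, H., Tienari, J. (1997) On the efficiency of multivariate spatial sign and rank tests, *The Annals of Statistics* **25**: 542–552.

Nagy, S. (2017) Monotonicity properties of spatial depth, *Statistics and Probability Letters* **129**: 373–378.

Paindaveine, D., Virta, J. (2021) On the behavior of extreme $d$-dimensional spatial quantiles under minimal assumptions, in *Advances in Contemporary Statistics and Econometrics*, Springer; arXiv:2001.10877.

Singha, S., Kratz, M., Vadlamani, S. (2023) Extremal behaviour and convergence rates for sample-based geometric quantiles and half space depths, arXiv:2306.10789.

Singha, S., Kratz, M., Vadlamani, S. (2026) Extreme geometric quantiles under minimal assumptions, with a connection to Tukey depth, arXiv:2603.04347.

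Vardi, Y., Zhang, C.-H. (2000) The multivariate $L_1$-median and associated data depth, *Proceedings of the National Academy of Sciences* **97**: 1423–1426.
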